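\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Scherrer's Upper Bounds\\ on the Complexity of Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a discounted Markov Decision Process with $n$ states and $m$ actions,
Scherrer proved that Simplex Policy Iteration stops within
$\tilde O(n^3m^2\tau_t\tau_r)$ iterations, whatever the discount factor. Here
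$\tau_t$ bounds the time spent in a transient state and $\tau_r$ the inverse
frequency of a recurrent state. We give a short proof of this theorem, with its
exact constants. The earlier proof estimates discounted visit counts and then
runs four elimination arguments. We use instead a single stopping-time
inequality, which confines the gap between two policies to $O(m)$ intervals, and
we count the steps needed to cross them. The same tools give Scherrer's two
bounds for a fixed discount factor. They also give his additive bound for
Howard's Policy Iteration when all policies have the same recurrent states. That
bound was stated for the Simplex variant too, and we show that it fails there:
five states can force $\Omega(m^2)$ iterations with $\tau_t$ and $\tau_r$
bounded.
\end{abstract}

\section{Introduction}

Let $X=\{1,\dots,n\}$ be the {\bf state space} of a Markov Decision Process
(MDP), whose $m$ {\bf actions} are partitioned into non-empty sets
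$A_1,\dots,A_n$. Playing $b\in A_i$ in state $i$ earns an expected reward $r(b)$
and leads to state $j$ with probability $p_{ij}(b)$. A {\bf policy} $\pi$ picks
an action $\pi(i)\in A_i$ in every state, and so defines a reward vector $r_\pi$
and a stochastic matrix $P_\pi$. Given a discount factor $\gamma\in(0,1)$, its
{\bf value} is the solution of $v_\pi=r_\pi+\gamma P_\pi v_\pi$. We write
\[
H=\frac1{1-\gamma},
\]
$\one$ for the all-ones vector, and $\max_Y f$ for the largest coordinate of a
vector $f$ on a set $Y$, omitting $Y$ when $Y=X$. Logarithms are natural, and
vectors are compared coordinatewise.

The {\bf advantage} of a policy $\sigma$ over $\pi$, and the {\bf maximal
advantage} over $\pi$, are the vectors
\[
a_\pi^\sigma=r_\sigma+\gamma P_\sigma v_\pi-v_\pi,
\qquad
a_\pi=\max_\sigma a_\pi^\sigma\ \ge 0 .
\]
A policy $\pi$ is {\bf optimal}, meaning that $v_\pi\ge v_\sigma$ for all
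$\sigma$, if and only if $a_\pi=0$ \citep{puterman}. To {\bf switch} a state $i$
with $a_\pi(i)>0$ is to replace $\pi(i)$ by an action whose advantage is
$a_\pi(i)$. Policy Iteration (PI) makes switches until the policy is optimal.
We study two rules, with arbitrary tie-breaking.
\begin{itemize}
\item {\bf Howard's PI} obtains $\pi_{k+1}$ from $\pi_k$ by switching every
state where $a_{\pi_k}$ is positive.
\item {\bf Simplex-PI} switches a single state $s_k$, at which $a_{\pi_k}$ is
largest.
\end{itemize}
Each iteration improves the value (see \eqref{gain} below), so a run is a finite
sequence $\pi_0,\dots,\pi_K$ that ends at an optimal policy $\pi_*=\pi_K$. We
abbreviate $v_k=v_{\pi_k}$ and $\alpha_k=\max a_{\pi_k}$.

\citet{scherrer} gave four upper bounds on the number $K$ of iterations. Our
object is a simpler proof of the principal one, which does not involve $\gamma$
(Theorem~\ref{main} below), and we treat the other three along the way.
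Sections~\ref{secfixed}--\ref{secsum} state the results and relate them to
earlier work. The proofs start in Section~\ref{sectools} and use no result from
that work.

\section{Bounds that depend on the discount factor}
\label{secfixed}

\citet{ye} proved that both rules stop within $O(mnH\log(nH))$ iterations, and
\citet{hmz} lowered this to $O(mH\log(nH))$ for Howard's PI. Scherrer removed
$n$ from both logarithms; for Howard's PI, see also \citet{akian}.

\begin{theorem}[Scherrer's Theorem 3; proof in Section~\ref{proofhoward}]
\label{howard}
For Howard's PI, $K\le(m-n)\lceil H\log H\rceil$.
\end{theorem}

\begin{theorem}[Scherrer's Theorem 4; proof in Section~\ref{proofsimplex}]
\label{simplex}
For Simplex-PI,
\[
K\le n(m-n)\lceil 2H\log H\rceil\le n(m-n)(1+2H\log H).
\]
\end{theorem}

The proofs in these papers proceed by \emph{elimination}, a method that
\citet{km} carried over to general linear programs. One selects an action of the
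current policy and shows that, after enough progress, it cannot be used again.
We use a static form of this idea. We list in advance a few intervals $[w,Cw]$
that contain every possible non-zero value of a gap, and observe that a
geometrically decreasing sequence soon leaves each of them. Counting scales in
this way is familiar from the analysis of Newton's method by \citet{radzik},
which rests on a lemma of Goemans.

For Theorem~\ref{howard} this only rephrases Scherrer's argument, which was
already short. For Theorem~\ref{simplex} we keep his contraction estimate at the
switched state, but no longer need to track how often each state has been
switched. The real saving comes in the next section.

\section{A bound for Simplex-PI that holds for every discount factor}
\label{secmain}

For deterministic MDPs, \citet{postye} showed that Simplex-PI needs only
$O(n^3m^2\log^2n)$ iterations, and \citet{hkz} later gained a factor $n$.
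Scherrer extended the analysis of Post and Ye to all MDPs by means of two
parameters.

\begin{definition}
\label{deftau}
For the Markov chain $(i_t)$ of a policy $\pi$, with $i_0$ uniform on $X$, let
\[
\tau^\pi(i)=\sum_{t\ge0}\Prob(i_t=i),
\qquad
\mu^\pi(i)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Prob(i_t=i).
\]
Let $\tau_t$ be the maximum of $\tau^\pi(i)$ over all $\pi$ and all $i$ transient
for $\pi$. Let $\tau_r$ be the maximum of $1/\mu^\pi(i)$ over all $\pi$ and all
$i$ recurrent for $\pi$.
\end{definition}

Clearly $\tau_r\ge1$ and $\tau_t\ge1/n$; if no policy has a transient state, we
set $\tau_t=1/n$. Whenever these parameters appear we assume $n\ge2$, since for
$n=1$ one iteration suffices.

Call iteration $k$ of Simplex-PI a {\bf creation} if the switched state $s_k$ is
recurrent for $\pi_{k+1}$, so that the new action belongs to a new recurrent
class. The bound is the product of two counts.

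\begin{lemma}[Proof in Section~\ref{part1}]
\label{between}
A block of consecutive iterations without a creation has length at most
\[
(m-n)\lceil n^2\tau_t\log(n^2\tau_t)\rceil+(n-1)\lceil n^2\tau_t\log(n^2)\rceil .
\]
\end{lemma}

\begin{lemma}[Proof in Section~\ref{part2}]
\label{creations}
The number of creations is at most
\[
(m-n)\lceil n\tau_r\log(n^2\tau_t)\rceil+(m-n)\lceil n\tau_r\log(n^2\tau_r)\rceil .
\]
\end{lemma}

\begin{theorem}[Scherrer's Theorem 6; proof in Section~\ref{proofmain}]
\label{main}
For Simplex-PI and every $\gamma\in(0,1)$, we have
$K\le B_1B_2=\tilde O(n^3m^2\tau_t\tau_r)$, where
\begin{align*}
B_1&=(m-n)\lceil n^2\tau_t\log(n^2\tau_t)\rceil+n\lceil n^2\tau_t\log(n^2)\rceil,\\
B_2&=(m-n)\lceil n\tau_r\log(n^2\tau_t)\rceil+m\lceil n\tau_r\log(n^2\tau_r)\rceil .
\end{align*}
\end{theorem}

The division into two counts, the comparison with the last policy of a block, and
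the two contraction rates that we use are due to Post and Ye and, in the
stochastic case, to Scherrer. What we change is the passage from contraction to
termination, which takes up most of the earlier proof.

Scherrer first bounds the discounted visit counts
$(I-\gamma P_\pi^T)^{-1}\one$, also called the flux (his Lemma~11). He then
gives four arguments by contradiction (his Lemmas~13 and~14). They show that an
action disappears within a block, that a recurrent class is broken, that an
action disappears for good, or that an action ceases to be recurrent. The second
of these needs a matrix factorization along the transient states and a recurrent
class. Recent work on deterministic MDPs keeps this scheme: \citet{qiao} use the
flux and the same four cases, and \citet{zhongye} adapt the elimination arguments
to average rewards.

Our proof has no flux, and it does not follow the fate of any selected action or
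class. Stopping the chain when it first meets a recurrent state gives one
inequality, Lemma~\ref{chain}(b). This inequality yields one counting formula,
Lemma~\ref{count}, and both lemmas above are instances of that formula. The same
inequality also supplies the contraction within a block.

\section{Can the product be replaced by a sum?}
\label{secsum}

Theorem~\ref{main} has no analogue for Howard's PI, which can take exponentially
many iterations on deterministic MDPs \citep{zhongye}. For both rules, however,
Scherrer's Theorem~7 states the bound
\begin{equation}
\label{additive}
(m-n)\bigl(\lceil n\tau_r\log(n^2\tau_r)\rceil+\lceil n^2\tau_t\log(n^2\tau_t)\rceil\bigr)
\end{equation}
under the following hypothesis.

\begin{assumption}
\label{fixed}
All policies have the same set $\R$ of recurrent states.
\end{assumption}

For Howard's PI we recover this bound, with a slightly smaller logarithm.

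\begin{theorem}[Proof in Section~\ref{proofsum}]
\label{sum}
Under Assumption~\ref{fixed}, Howard's PI satisfies
\[
K\le(m-n)\bigl(\lceil n\tau_r\log(n\tau_r)\rceil+\lceil n^2\tau_t\log(n^2\tau_t)\rceil\bigr).
\]
\end{theorem}

For Simplex-PI, the argument given for \eqref{additive} counts the switches in
$\R$, and the switches outside $\R$ made after the values on $\R$ have converged.
It omits the switches outside $\R$ made before then, and these can dominate.

\begin{theorem}[Proof in Section~\ref{prooflower}]
\label{lower}
For every $\ell\ge1$ there is an MDP satisfying Assumption~\ref{fixed}, with
$n=5$, $m=3\ell+5$, $\tau_t\le2/5$ and $\tau_r\le15/2$, and an initial policy from
which Simplex-PI takes at least $\ell(\ell+1)$ iterations for all $\gamma$ close
enough to $1$.
\end{theorem}

On this family \eqref{additive} is $O(m)$, so it is not a valid bound for
Simplex-PI. The example also shows that the factor $m^2$ in Theorem~\ref{main},
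which comes from nesting one count inside the other, is necessary.

\section{Two elementary tools}
\label{sectools}

For any policies $\pi$ and $\sigma$, the definitions show that $d=v_\sigma-v_\pi$
satisfies the two standard identities
\begin{align}
d&=a_\pi^\sigma+\gamma P_\sigma d, \label{forward}\\
d&=-a_\sigma^\pi+\gamma P_\pi d. \label{backward}
\end{align}
We use \eqref{forward} to show that a gap shrinks, and \eqref{backward} to locate
it. Let $W_\sigma$ be the set of positive numbers that occur as a coordinate of
$-a_\sigma^\pi$ for some $\pi$. Coordinate $i$ of this vector is determined by the
action $\pi(i)$, and it is zero when $\pi(i)=\sigma(i)$. Hence
\[
|W_\sigma|\le m-n .
\]
The vector $a_{\pi_k}^{\pi_{k+1}}$ equals $a_{\pi_k}$ at the switched states and
is zero elsewhere. Iterating \eqref{forward} therefore gives, for both rules and
all $k<K$,
\begin{equation}
\label{gain}
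v_{k+1}-v_k\ge a_{\pi_k}^{\pi_{k+1}}\ge0,
\qquad
\one^T(v_{k+1}-v_k)\ge\alpha_k>0 .
\end{equation}

\begin{lemma}
\label{interval}
Let $(u_k)$ be non-increasing, and let $w>0$ and $L,C>1$. At most
$\lceil L\log C\rceil$ indices $k$ satisfy both $u_k\in[w,Cw]$ and
$u_k-u_{k+1}\ge u_k/L$.
\end{lemma}

\begin{proof}
After $j=\lceil L\log C\rceil$ such indices, the sequence is at most
$(1-1/L)^jCw<e^{-j/L}Cw\le w$.
\end{proof}

\begin{lemma}
\label{chain}
Let $\pi$ be a policy, let $R$ be its set of recurrent states, and suppose that
$d=f+\gamma P_\pi d$ with $d\ge0$. Then:
\begin{itemize}
\item[\rm(a)] $\max_Yf\le\max_Yd\le H\max_Yf$, both for $Y=X$ and for $Y=R$;
\item[\rm(b)] $\one^Td\le n^2\max\{\tau_t\max f,\ \max_Rd\}$;
\item[\rm(c)] if $f\ge0$, then $\max_Rd\ge(H/\tau_r)\max_Rf$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $f\le d$. Since the chain cannot leave $Y$, we also have
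$\max_Yd\le\max_Yf+\gamma\max_Yd$.

(b) By (a), $\max f\ge0$. Let $\theta$ be the first time at which the chain of
$\pi$ is in $R$. Unrolling the equation from state $i$ up to time $\theta$ gives
\[
d(i)=\E_i\Bigl[\,\sum_{t<\theta}\gamma^tf(i_t)+\gamma^\theta d(i_\theta)\Bigr]
\le\E_i[\theta]\,\max f+\max_Rd .
\]
Now sum over $i$, using
$\sum_i\E_i[\theta]=n\sum_{j\notin R}\tau^\pi(j)\le n(n-1)\tau_t$ and
$n(n-1)+n=n^2$.

(c) As a limit of time averages, $\mu=\mu^\pi$ is a stationary distribution of
$P_\pi$. It is carried by $R$, where it is at least $1/\tau_r$. Multiplying the
equation by $\mu^T$ gives $\mu^Td=H\mu^Tf$, and so
$\max_Rd\ge\mu^Td\ge(H/\tau_r)\max_Rf$.
\end{proof}

\section{Howard's PI with a fixed discount factor (Proof of Theorem~\ref{howard})}
\label{proofhoward}

Let $d_k=v_{\pi_*}-v_k$. For either rule and every $k<K$, Lemma~\ref{chain}(a)
applied to \eqref{backward} gives
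\begin{equation}
\label{range}
\max d_k\in[w,Hw]\quad\text{for some }w\in W_{\pi_*}.
\end{equation}
For Howard's PI we have $a_{\pi_k}^{\pi_{k+1}}\ge a_{\pi_k}^{\pi_*}$, so
\eqref{gain} and \eqref{forward} give
$d_{k+1}\le d_k-a_{\pi_k}^{\pi_*}=\gamma P_{\pi_*}d_k$. Thus
$\max d_{k+1}\le(1-1/H)\max d_k$. Apply Lemma~\ref{interval}, with $L=C=H$, to
each of the at most $m-n$ intervals in \eqref{range}. \qed

\section{Simplex-PI with a fixed discount factor (Proof of Theorem~\ref{simplex})}
\label{proofsimplex}

Keep $d_k=v_{\pi_*}-v_k$ and fix a state $s$. Whenever $s_k=s$, inequality
\eqref{gain} and Lemma~\ref{chain}(a) applied to \eqref{forward} give
\[
d_k(s)\ \ge\ d_k(s)-d_{k+1}(s)\ \ge\ \alpha_k\ \ge\ \frac{\max d_k}{H}\ \ge\ \frac{d_k(s)}{H}.
\]
By \eqref{range}, $d_k(s)$ then lies in $[w/H,Hw]$ for some $w\in W_{\pi_*}$.
Lemma~\ref{interval}, with $u_k=d_k(s)$, $L=H$ and $C=H^2$, shows that $s$ is
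switched at most $(m-n)\lceil2H\log H\rceil$ times. Sum over $s$. \qed

\section{Simplex-PI with an arbitrary discount factor (Proof of Theorem~\ref{main})}
\label{proofmain}

Let $R_k$ be the set of recurrent states of $\pi_k$. Given a portion
$\pi_p,\dots,\pi_q$ of the run, we measure each of its policies against the last
one:
\[
d_k=v_q-v_k\ge0,\qquad u_k=\one^Td_k,\qquad M_k=\max_{R_k}d_k
\qquad(p\le k\le q).
\]
The following count is valid for both rules.

\begin{lemma}
\label{count}
Let $L>1$ and $\rho\ge1$. Let $Z$ be a finite set of positive numbers such that
every non-zero $M_k$ lies in $[z,\rho z]$ for some $z\in Z$. Then the number of
indices $p\le k<q$ with $u_k-u_{k+1}\ge u_k/L$ is at most
\[
(m-n)\lceil L\log(n^2\tau_t)\rceil+|Z|\,\lceil L\log(n^2\rho)\rceil .
\]
\end{lemma}

\begin{proof}
Let $p\le k<q$, so that $u_k>0$, and put $w=\max(-a_{\pi_q}^{\pi_k})$. Parts (a)
and (b) of Lemma~\ref{chain}, applied to \eqref{backward}, give $w\in W_{\pi_q}$
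and
\[
\max\{w,\,M_k\}\ \le\ u_k\ \le\ \max\{n^2\tau_t\,w,\ n^2M_k\}.
\]
So $u_k$ lies in $[w,n^2\tau_tw]$ for some $w\in W_{\pi_q}$, or in
$[z,n^2\rho z]$ for some $z\in Z$. Apply Lemma~\ref{interval} to each of these
intervals.
\end{proof}

\subsection{Part 1: Blocks without a creation are short (Proof of Lemma~\ref{between})}
\label{part1}

Suppose that none of the iterations $p,\dots,q-1$ is a creation. For each such
$k$, the policies $\pi_k$ and $\pi_{k+1}$ agree on $R_{k+1}$. Every recurrent
class of $\pi_{k+1}$ is then a recurrent class of $\pi_k$, with the same values.
By induction,
\begin{equation}
\label{frozen}
v_j=v_k\ \text{ on }R_k\qquad(p\le j\le k\le q).
\end{equation}
In particular $d_k$ vanishes on $R_q$. Lemma~\ref{chain}(b) applied to
\eqref{forward}, followed by \eqref{gain}, gives
\begin{equation}
\label{inner}
u_k\le n^2\tau_t\,\alpha_k\le n^2\tau_t\,(u_k-u_{k+1})\qquad(p\le k<q).
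\end{equation}
By \eqref{frozen} again, $d_k=d_p$ on $R_k$, so $M_k$ is a coordinate of the fixed
vector $d_p$. Let $Z$ be the set of non-zero coordinates of $d_p$. Since $d_p$
vanishes on $R_q$, we have $|Z|\le n-1$. Lemma~\ref{count}, with $L=n^2\tau_t$ and
$\rho=1$, gives the stated bound on $q-p$. \qed

\subsection{Part 2: Creations are few (Proof of Lemma~\ref{creations})}
\label{part2}

Take $p=0$ and $q=K$. Lemma~\ref{chain}(a) applied to \eqref{forward} gives
$u_k\le nH\alpha_k$. If iteration $k$ is a creation, the vector
$a_{\pi_k}^{\pi_{k+1}}\ge0$ takes the value $\alpha_k$ at $s_k\in R_{k+1}$. So
Lemma~\ref{chain}(c), applied to \eqref{forward} for the pair $\pi_k,\pi_{k+1}$,
gives
\[
u_k-u_{k+1}=\one^T(v_{k+1}-v_k)\ge\frac{H\alpha_k}{\tau_r}\ge\frac{u_k}{n\tau_r}.
\]
Since $\pi_*$ is optimal, $-a_{\pi_*}^{\pi_k}\ge0$ for every $k$. Parts (a) and
(c) of Lemma~\ref{chain}, applied to \eqref{backward}, give
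\begin{equation}
\label{outer}
\frac{Hw}{\tau_r}\le M_k\le Hw,
\qquad\text{where } w=\max_{R_k}\,(-a_{\pi_*}^{\pi_k})\in W_{\pi_*}\cup\{0\}.
\end{equation}
Apply Lemma~\ref{count} with $L=n\tau_r$, $\rho=\tau_r$ and
$Z=\{Hw/\tau_r: w\in W_{\pi_*}\}$. \qed

\medskip
By the two lemmas there are at most $B_2-1$ creations, and they cut the run into
at most $B_2$ blocks of at most $B_1-1$ iterations each. Hence
$K\le(B_2-1)+B_2(B_1-1)<B_1B_2$, which proves Theorem~\ref{main}. \qed

\begin{remark}
In a deterministic MDP, $\tau_t\le1$ and $\tau_r\le n$. At a creation, summing
\eqref{forward} around the new cycle gives $\one^T(v_{k+1}-v_k)\ge H\alpha_k$, so
Part~2 works with $L=n$. This yields the $O(n^3m^2\log^2n)$ bound of
\citet{postye}. We do not recover the sharper deterministic bound of \citet{hkz}.
\end{remark}

\section{Howard's PI under Assumption~\ref{fixed} (Proof of Theorem~\ref{sum})}
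\label{proofsum}

As Scherrer does, we treat the recurrent states first. Use the notation of
Section~\ref{proofmain} with $q=K$, and put $y_k=\sum_{i\in\R}d_k(i)$. For
Howard's PI, $a_{\pi_k}^{\pi_*}\le a_{\pi_k}=a_{\pi_k}^{\pi_{k+1}}$. So parts (a)
and (c) of Lemma~\ref{chain}, applied to \eqref{forward} with $\sigma=\pi_*$ and
$\sigma=\pi_{k+1}$ respectively, give
\[
y_k\le nH\max_{\R}a_{\pi_k}\le n\tau_r\,(y_k-y_{k+1}).
\]
We have $M_k\le y_k\le nM_k$, and \eqref{outer} holds for either rule. A non-zero
$y_k$ therefore lies in $[Hw/\tau_r,nHw]$ for some $w\in W_{\pi_*}$. By
Lemma~\ref{interval}, $y_p=0$ for some
$p\le(m-n)\lceil n\tau_r\log(n\tau_r)\rceil$.

For $k\ge p$ the vector $d_k$ vanishes on $\R$, so \eqref{inner} holds and
$M_k=0$. Lemma~\ref{count}, with $L=n^2\tau_t$ and $Z=\emptyset$, gives
$K-p\le(m-n)\lceil n^2\tau_t\log(n^2\tau_t)\rceil$. \qed

\section{A quadratic lower bound for Simplex-PI (Proof of Theorem~\ref{lower})}
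\label{prooflower}

In the example, two recurrent classes overtake each other repeatedly, and a
transient state runs through all its actions each time the second class leads.
Each state with a choice imitates the iteration of \citet{dinkelbach} for
maximizing a ratio. Lower bounds linear in $m$ with two states were given by
\citet{goenka}.

For $\eps,\delta>0$ put
\[
\phi(\eps)=\frac{\eps^2}{2(1+\eps)},
\qquad
F(\delta,\eps)=2(1+\delta)\phi(\eps)-\delta^2=2(1+\delta)\bigl(\phi(\eps)-\phi(\delta)\bigr).
\]
The function $\phi$ is strictly increasing, so $F(\delta,\eps)$ has the sign of
$\eps-\delta$. The unique maximizer of $F(\cdot,\eps)$ is $\phi(\eps)$, and the
maximum $2\phi(\eps)+\phi(\eps)^2$ is strictly increasing in $\eps$. Let
$\eps_0=1/3$, $\eps_1=1/4$ and $\eps_{j+2}=\phi(\eps_j)$. Since $\eps_2=1/24$,
induction shows that this sequence is strictly decreasing.

\paragraph{The MDP:}
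The states are $0,1,1',2,2'$. The actions of states $0$ and $1$ carry the labels
$\eps_0,\eps_2,\dots,\eps_{2\ell}$, and those of state $2$ carry the labels
$\eps_1,\eps_3,\dots,\eps_{2\ell+1}$.
\begin{itemize}
\item In state $i\in\{1,2\}$, action $\eps$ earns $-\eps^2$. It moves to $i'$ with
probability $p_\eps=(1+3\eps)/2\in[1/2,1]$, and otherwise stays at $i$. The only
action of $i'$ earns $0$ and moves to $i$.
\item In state $0$, action $\eps$ earns $0$. It moves to $1$ with probability
$\eps^2/2$, moves to $2$ with probability $(1+\eps-\eps^2)/2$, and otherwise stays
at $0$.
\end{itemize}
Thus $m=3\ell+5$. Under every policy the recurrent classes are $\{1,1'\}$ and
$\{2,2'\}$. State $0$ is left with probability at least $1/2$ at each step, so
$\tau_t\le2/5$. Each class has initial mass $2/5$, and its stationary
probabilities $1/(1+p_\eps)$ and $p_\eps/(1+p_\eps)$ are at least $1/3$. So
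$\tau_r\le15/2$.

\paragraph{The advantages as $\gamma\to1$:}
Fix a policy with value $v$, and let $g_i=\lim_{\gamma\to1}(1-\gamma)v(i)$. If
$i\in\{1,2\}$ uses action $\eps$, then
$(1-\gamma)v(i)=-\eps^2/(1+\gamma p_\eps)$, so $g_i=-\frac43\phi(\eps)$. In
particular $g_1\ne g_2$, and the state with the smaller label has the larger
$g_i$. The advantage of action $\delta$ at $i$ is
\[
-\delta^2-(1+\gamma p_\delta)(1-\gamma)v(i)\ \longrightarrow\ F(\delta,\eps).
\]
If state $0$ uses action $\eps$, then $g_0=g_2-2\phi(\eps)(g_2-g_1)$. The
advantage of action $\delta$ at $0$, multiplied by $1-\gamma$, tends to
\[
\frac{\delta^2}2\,g_1+\frac{1+\delta-\delta^2}2\,g_2-\frac{1+\delta}2\,g_0
=\frac{g_2-g_1}2\,F(\delta,\eps).
\]
So for $\delta\ne\eps$ the advantage at $0$ tends to $+\infty$ or $-\infty$, while
the advantages at the other states stay bounded.

\paragraph{The run:}
There are finitely many policies. Hence, for all $\gamma$ close enough to $1$,
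Simplex-PI obeys the following rules.
\begin{enumerate}
\item If $g_2>g_1$ and state $0$ uses $\eps_{2h}$ with $h<\ell$, it switches state
$0$ to $\eps_{2h+2}$.
\item If $g_2<g_1$ and state $0$ does not use $\eps_0$, it switches state $0$ to a
larger label.
\item Otherwise no action at $0$ has a positive advantage. If the labels used at
states $1$ and $2$ form the pair $\{\eps_j,\eps_{j+1}\}$ with $j<2\ell$, it
replaces $\eps_j$ by $\eps_{j+2}$.
\end{enumerate}
Start with $\eps_0$ at states $0$ and $1$, and $\eps_1$ at state $2$. The pair in
rule~3 then runs through $j=0,1,\dots,2\ell$. For odd $j$ we have $g_2<g_1$, and
state $0$ returns to $\eps_0$. For each of the $\ell+1$ even values of $j$ we have
$g_2>g_1$, and state $0$ spends $\ell$ iterations going from $\eps_0$ to
$\eps_{2\ell}$. Hence $K\ge\ell(\ell+1)$. \qed

\end{document}
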